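\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gmax}{\Gamma_{\max}}
\allowdisplaybreaks[1]

\title{Sharpness of the Gaussian Mean Rule for IQP Born Machines of Fixed Gate Order Four or More}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Born machines built from Instantaneous Quantum Polynomial (IQP) circuits can be trained classically with the Maximum Mean Discrepancy (MMD) loss, but training needs initial gradients that are not too small. De Luca, Sharma and Shrivastava proposed Gaussian parameters with mean $O(\Gmax^{-1/2})$ and variance $O(\Gmax^{-1})$, where $\Gmax$ is the largest light cone size. Their guarantee assumes that destructive interference does not occur. We remove this assumption for gates of any fixed order. For every target, each partial derivative is at least inverse-polynomial with probability $0.9$, provided the variance is at least inverse-polynomial and the kernel bandwidth lies between $\sqrt n$ and $\operatorname{poly}(n)$. We then show that the mean rule cannot be relaxed by any unbounded factor. Such a relaxation allows one superpolynomially small partial derivative with four-body gates, and a superpolynomially small full gradient with unrestricted gates. Finally, consider subset-closed generator sets of fixed order at least four, and let $\Delta$ be the largest number of gates on a qubit. At bandwidth $n$, variance $1/\Delta$ and mean at most $\kappa/\sqrt\Delta$, the worst-case gradient variance is $n^{-\Theta(\kappa^2)}$ for $2\le\kappa\le n^{1/20}$. Overlapping generators can therefore cost far more than the factor $e^{-\Theta(\kappa^2)}$ suggested by the non-overlapping case.
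\end{abstract}

\section{Introduction}

A Quantum Circuit Born Machine (QCBM) models data by the measurement statistics of a parameterized quantum state \cite{liu}. IQP circuits are a popular choice of ansatz. Sampling from them is classically hard under complexity conjectures \cite{bms}, while their MMD loss and its gradient can be estimated without quantum hardware \cite{recio}.

These classical estimates have inverse-polynomial precision, so barren plateaus \cite{mcclean} remain an obstacle. Whether one occurs depends on the kernel \cite{rudolph}, the circuit and the initialization. For uniformly random angles, Shen et al.\ \cite{shen} expressed the gradient variance of each observable through the rank of the generators that anticommute with it. Near a chosen center, existing guarantees rest on curvature. Mhiri et al.\ \cite{mhiri} showed that a non-negligible second derivative gives a patch with non-negligible loss variance. Lerch et al.\ \cite{lerch}, and Lee and Kim \cite{lee} for mixtures, verified this condition at particular centers of IQP-QCBMs. Their results for data-dependent centers need assumptions on the target.

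The closest work is that of De Luca, Sharma and Shrivastava \cite{dss}. For independent $\theta_j\sim\mathcal N(\mu_\theta,\sigma_\theta^2)$, they used Stein's lemma to bound the gradient variance below in terms of the expected curvature. From this they obtained the rules
\begin{equation}\label{eq:rules}
\sigma=\Omega(n),\qquad \sigma_\theta^2=O(1/\Gmax),\qquad \mu_\theta=O\big(1/\sqrt{\Gmax}\big),
\end{equation}
where $\sigma$ is the kernel bandwidth and $\Gmax$ is the largest light cone size.

Two questions about the mean remain. First, the expected curvature is a signed sum, and Corollary~1 of \cite{dss} assumes that it does not cancel. Second, the mean rule is derived for non-overlapping generators, where a mean of $\kappa/\sqrt{|\Gamma(a)|}$ shrinks an observable by about $e^{-2\kappa^2}$. For overlapping generators, similar behavior is only hypothesized.

We answer both questions for gates of bounded order, and show that the mean rule admits no general improvement. Our main results are:
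\begin{itemize}
\item For gates of fixed order and $\sigma\ge\sqrt n$, we bound each partial derivative from below, for every target and with no assumption on interference or curvature. The bound is inverse-polynomial when the expected squared angles on each qubit sum to $O(1)$, $\sigma_\theta\le1$, and both $\sigma$ and $1/\sigma_\theta$ are polynomially bounded. The means may differ from gate to gate (Theorem~\ref{thm:lower}).

\item We construct four-body circuits with $\Delta$ gates per active qubit in which a mean of order $\kappa/\sqrt\Delta$ reduces every mean squared partial derivative to $n^{-\Omega(\kappa^2)}$, for $2\le\kappa\le n^{1/20}$. This holds for every target, every variance and every $\sigma\ge\sqrt n$ (Theorem~\ref{thm:airy}). The exponent is optimal up to a constant for subset-closed circuits at $\sigma=n$ and $\sigma_\theta^2=1/\Delta$ (Corollary~\ref{cor}).

\item With gates of unrestricted order, we obtain the same suppression for any given bandwidth from the smaller mean $O(\kappa/\sqrt{\Gmax})$ (Theorem~\ref{thm:bent}).

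\item For order at most three, a common mean, fixed $\kappa$, large $\Delta$ and $\sigma\ge n^{2/3}$, we prove a variance bound for single-qubit parameters that loses only $e^{-O(\kappa^2)}$ (Theorem~\ref{thm:three}). In this sense the hypothesis of \cite{dss} holds up to order three and fails at order four.
\end{itemize}

\section{Preliminaries and Mathematical Setup}

We identify bitstrings in $\{0,1\}^n$ with sets of qubits. Sums and inner products of bitstrings are taken modulo 2, and $\partial_k=\partial/\partial\theta_k$.

\subsection{IQP Circuits and the MMD Loss}

A circuit is given by distinct nonzero generators $g_1,\dots,g_m$. It prepares $H^{\otimes n}\prod_j e^{-i\theta_jZ_{g_j}}H^{\otimes n}|0^n\rangle$. As in \cite{dss}, let $\Gamma(a)=\{j:g_j\cdot a=1\}$ be the reverse light cone of a mask $a$, and put
\[
s_j(z)=(-1)^{g_j\cdot z},\qquad \Phi_a(z)=2\sum_{j\in\Gamma(a)}\theta_js_j(z).
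\]
With $z$ uniform, the model expectation of $Z_a$ is
\begin{equation}\label{eq:f}
f_a(\theta)=\E_z\cos\Phi_a(z)=\E_z e^{i\Phi_a(z)} .
\end{equation}
The second equality holds because $\Phi_a(z+a)=-\Phi_a(z)$. If $\pi_a\in[-1,1]$ is the target expectation of $Z_a$, the loss is \cite{recio}
\begin{equation}\label{eq:C}
C(\theta)=\E_{a\sim P_\sigma}\big(\pi_a-f_a(\theta)\big)^2 .
\end{equation}
Under $P_\sigma$, the bits of $a$ are independent and equal $1$ with probability $p_\sigma=(1-e^{-1/(2\sigma^2)})/2$. For $\sigma\ge1$ we have $1/(8\sigma^2)\le p_\sigma\le1/(4\sigma^2)$.

\subsection{Architectures and Initialization Scale}

A circuit has \emph{order} $\ell$ if each generator acts on at most $\ell$ qubits. It is \emph{subset-closed} if each nonempty subset of a generator is a generator. Examples are the one- and two-body gates of any interaction graph, and the set of all gates on at most $\ell$ qubits. Put
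\[
\Delta=\max_u|\Gamma(\{u\})|,\qquad \Gmax=\max_a|\Gamma(a)|.
\]
Thus $\Delta$ is the largest number of gates on a qubit, and $\Delta\le\Gmax\le m$.

The parameters $\theta_j\sim\mathcal N(\mu_j,\sigma_\theta^2)$ are independent. The mean is \emph{common} if $\mu_j=\mu_\theta$ for all $j$.

\begin{definition}[Initialization Scale]
The initialization has \emph{scale} $\kappa\ge1$ if $0<\sigma_\theta\le1$ and
\[
\sum_{j:\,u\in g_j}(\mu_j^2+\sigma_\theta^2)\le\kappa^2\qquad\text{for every qubit }u .
\]
\end{definition}

For $0<\sigma_\theta\le1$, the rules \eqref{eq:rules} give scale $O(1)$. They still do if $\Gmax$ is replaced by $\Delta$.

\section{Main Results: Gradient Bounds and Limits on the Mean}

We state and interpret the results here. The theorems are proved in Appendix~\ref{app}.

\subsection{A Lower Bound Without Interference Assumptions}

\begin{theorem}[Gradient Lower Bound for Every Target]\label{thm:lower}
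For each $\ell$ there is a constant $A_\ell$ such that the following holds for all large $n$. Take a circuit of order $\ell$, an initialization of scale $\kappa$, any target, any index $k$ and any $y\in\mathbb R$. Then
\[
\Pr_\theta\Big(|\partial_kC-y|\ge p_\sigma(\sigma_\theta/n)^{\gamma}\Big)\ge0.9
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $\sigma\ge\sqrt n$ and $\gamma=A_\ell\kappa^{6\ell+2}$;
\item[(ii)] $\sigma\ge n^{2/3}$, the circuit is subset-closed, and $\gamma=A_\ell\kappa^2$.
\end{enumerate}
In particular, $\Var(\partial_kC)\ge0.9\,p_\sigma^2(\sigma_\theta/n)^{2\gamma}$.
\end{theorem}

The target is irrelevant because the part of $C$ with frequency $\pm4$ in $\theta_k$ comes from the model alone. At $\theta=0$ this part is a sum of positive terms. Part (i) approximately recovers that positive value from derivatives of bounded order at the sampled point, so these derivatives cannot all be small. A plain Taylor expansion does not suffice, since the moments of a cubic phase can grow faster than factorially. We damp the expansion with the Boolean noise operator.

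The theorem controls typical gradients as well as their variance. It also covers warm starts with bounded one-body means, all other means zero, and variance $1/\Delta$. These include the center that matches the one-body marginals of the data, here with no assumption on the target. The price is a much larger exponent than curvature bounds give when they apply.

\subsection{Destructive Interference from Overlapping Generators}

\begin{theorem}[Four-Body Interference]\label{thm:airy}
For all large $n$ and every integer $1\le R\le n^{1/10}$, there are a subset-closed circuit of order four with $\Delta=\Theta(Rn^{3/2})$ and a common mean $0<\mu_\theta\le2\sqrt{R/\Delta}$ such that
\[
\E_\theta(\partial_kC)^2\le n^{-R/10}
\]
for every $k$, every target, every $\sigma_\theta\ge0$ and every $\sigma\ge\sqrt n$.

Moreover, keep only the generators containing one active qubit $u$. Then $\Gmax=\Delta$, and the same bound holds for the parameter of the gate $\{u\}$.
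\end{theorem}

In this circuit, each active qubit belongs to $R$ blocks. The phase contributed by one block is close to a multiple of $Y^3-3Y$, with $Y$ standard normal. The characteristic function of this variable is an Airy function times a positive factor, so it has real zeros. We place the mean at such a zero, and each block then contributes a negative power of $n$. The mean itself is only $\Theta(n^{-3/4})$, and no amount of initialization noise removes the effect.

The full circuit of Theorem~\ref{thm:airy} has $\Gmax$ much larger than $\Delta$. Gates of higher order suppress every partial derivative even when the mean is measured against $\Gmax$.

\begin{theorem}[Interference at the Global Scale]\label{thm:bent}
For all large $n$, every $\sigma>0$ and every integer $2\le R\le n/\log_2n$, there are a circuit with at most $Rn$ generators of unrestricted order and a common mean $0<\mu_\theta\le\pi\sqrt{R/(2\Gmax)}$ such that
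\[
\E_\theta(\partial_kC)^2\le n^{-R/5}
\]
for every $k$, every target and every $\sigma_\theta\ge0$.
\end{theorem}

Here each block comes from a bent function \cite{rothaus}. The identity for one noiseless block is a known instance of uniform mixing of quantum walks; see \cite{gmr}. What we add is its stability under Gaussian noise, and an encoding that exposes almost every nonzero mask to many blocks.

\subsection{Sharpness of the Mean Rule}

\begin{corollary}[Limits on the Mean]\label{cor}
\leavevmode
\begin{enumerate}
\item \textbf{Sufficiency.} Fix the order. Suppose that \eqref{eq:rules} holds, possibly with $\Delta$ in place of $\Gmax$, and that $\sigma\le n^{O(1)}$ and $n^{-O(1)}\le\sigma_\theta\le1$. Then $\Var(\partial_kC)\ge n^{-O(1)}$ for every $k$ and every target.

\item \textbf{Necessity.} Let $\kappa_n\to\infty$ arbitrarily slowly, and let $\sigma\ge\sqrt n$. There are circuits of order four and common means $0<\mu_\theta\le\kappa_n/\sqrt{\Gmax}$ with $\E(\partial_kC)^2=n^{-\omega(1)}$ for some $k$, whatever the variance and target. The same can be achieved for all $k$ at once if the order is unrestricted, or if $\Gmax$ is replaced by $\Delta$.

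\item \textbf{Worst-case rate.} Fix $\ell\ge4$. Let $\sigma=n$, $\sigma_\theta^2=1/\Delta$ and $2\le\kappa\le n^{1/20}$. Over subset-closed circuits of order $\ell$, targets, and common means $|\mu_\theta|\le\kappa/\sqrt\Delta$,
\[
\inf\ \max_k\Var(\partial_kC)=n^{-\Theta(\kappa^2)} .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 is Theorem~\ref{thm:lower}(i). For part 2, let $R\to\infty$ slowly enough in Theorems~\ref{thm:airy} and~\ref{thm:bent}. For part 3, use Theorem~\ref{thm:lower}(ii) at scale $\sqrt{\kappa^2+1}$ and Theorem~\ref{thm:airy} with $R=\lfloor\kappa^2/4\rfloor$.
\end{proof}

Part 3 shows that the constant hidden in the mean rule sets the degree of the polynomial decay. The next result shows that, when $\Delta\to\infty$, this requires gates on at least four qubits.

\begin{theorem}[Gates of Order Three]\label{thm:three}
There is an absolute constant $c>0$, and for every $\kappa\ge1$ a number $\Delta_0(\kappa)$, with the following property. Take a circuit of order three with $\Delta\ge\Delta_0(\kappa)$, an initialization of scale $\kappa$ with a common mean, and $\sigma\ge n^{2/3}$. For every target and every single-qubit generator $g_k$,
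\[
\Var(\partial_kC)\ge c\,e^{-8\kappa^2}p_\sigma^2\sigma_\theta^{10}.
\]
\end{theorem}

The proof uses the classification of the limit laws of quadratic forms on graphs, due to Bhattacharya, Das, Mukherjee and Mukherjee \cite{bdmm}. None of these laws has a real zero in its characteristic function.

\section{Conclusion and Future Work}

For fixed gate order, with polynomially bounded $\sigma$ and $1/\sigma_\theta$, the mean rule of \cite{dss} needs no assumption about interference. From order four on, it cannot be relaxed by any unbounded factor. These results concern gradients at initialization and do not address the convergence of training.

We leave two questions open. The first is whether the exponent $O(\kappa^2)$ holds in the full generality of Theorem~\ref{thm:lower}(i). The second is whether the sufficiency statement holds for gates of unbounded order. Theorem~\ref{thm:bent} shows that the degree of the polynomial would have to grow at least like $\kappa^2$, but it does not give superpolynomial decay at constant $\kappa$.

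\begin{thebibliography}{99}
\bibitem{liu} J.-G. Liu and L. Wang. Differentiable learning of quantum circuit Born machines. \emph{Phys. Rev. A} 98, 062324 (2018).
\bibitem{bms} M. J. Bremner, A. Montanaro and D. J. Shepherd. Average-case complexity versus approximate simulation of commuting quantum computations. \emph{Phys. Rev. Lett.} 117, 080501 (2016).
\bibitem{recio} E. Recio-Armengol, S. Ahmed and J. Bowles. Train on classical, deploy on quantum: scaling generative quantum machine learning to a thousand qubits. arXiv:2503.02934.
\bibitem{mcclean} J. R. McClean et al. Barren plateaus in quantum neural network training landscapes. \emph{Nat. Commun.} 9, 4812 (2018).
\bibitem{rudolph} M. S. Rudolph et al. Trainability barriers and opportunities in quantum generative modeling. arXiv:2305.02881.
\bibitem{shen} K. Shen, S. Pielawa, V. Dunjko and H. Wang. Characterizing the trainability of instantaneous quantum polynomial circuit Born machines. arXiv:2602.11042.
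\bibitem{mhiri} H. Mhiri et al. A unifying account of warm start guarantees for patches of quantum landscapes. arXiv:2502.07889.
\bibitem{lerch} S. Lerch, J. Bowles, R. Puig, E. Armengol, Z. Holmes and S. Thanasilp. IQP Born machines under data-dependent and agnostic initialization strategies. arXiv:2603.14576.
\bibitem{lee} Y. Lee and H. Kim. Trainability and mode separation of mixed IQP-QCBMs. arXiv:2607.27883.
\bibitem{dss} G. De Luca, V. Sharma and A. Shrivastava. Trainability of IQP quantum circuit Born machines under Gaussian initialization. arXiv:2606.10179.
\bibitem{rothaus} O. S. Rothaus. On ``bent'' functions. \emph{J. Combin. Theory Ser. A} 20, 300--305 (1976).
\bibitem{gmr} C. Godsil, N. Mullin and A. Roy. Uniform mixing and association schemes. \emph{Electron. J. Combin.} 24(3) (2017).
\bibitem{bdmm} B. B. Bhattacharya, S. Das, S. Mukherjee and S. Mukherjee. Asymptotic distribution of random quadratic forms. arXiv:2203.02850.
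\bibitem{cw} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8, 233--248 (2001).
\bibitem{od} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press (2014).
\end{thebibliography}

\newpage
\appendix
\section{Proofs}\label{app}

We write $p=p_\sigma$, $\zeta_v=(-1)^{z_v}$ and $\zeta_x=\prod_{v\in x}\zeta_v$. The letter $c$ denotes positive constants that may change from line to line. These constants, and those implicit in $O(\cdot)$, depend at most on $\ell$.

\subsection{Proof of Theorem 1 - Gradient Lower Bound for Every Target}

In each parameter, $f_a$ has frequencies in $\{0,\pm2\}$. So for $T\subseteq[m]$ we can write
\[
C=\sum_{\omega\in\{0,\pm2,\pm4\}^T}C_{T,\omega}\,e^{i\omega\cdot\theta_T},
\]
where $C_{T,\omega}$ depends only on the parameters outside $T$. Terms with a frequency $\pm4$ come only from $\E_af_a^2$. Define
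\[
M_t(\theta)=\max\{|C_{T,\omega}|:\ k\in T,\ |T|\le t,\ \omega_k=\pm4\}.
\]
The first lemma is an elementary small-ball estimate in the spirit of \cite{cw}.

\begin{lemma}\label{lem:small}
Let $0<\sigma_\theta\le1$ and $y\in\mathbb R$. If $k\in T$ and $\omega_k=\pm4$, then
\begin{equation}\label{eq:neg}
\E_{\theta_T}|\partial_kC-y|^{-1/5}\le(c/\sigma_\theta)^{|T|}\,|C_{T,\omega}|^{-1/5}.
\end{equation}
Consequently, for each $t\ge1$, we have $|\partial_kC-y|\ge(\sigma_\theta/n)^{O(t)}M_t$ with probability at least $0.99$.
\end{lemma}

\begin{proof}
Let $F(\vartheta)=\sum_{r=-2}^2b_re^{2ir\vartheta}$ be nonzero, with complex coefficients. Factoring a polynomial of degree at most four gives
\[
|F(\vartheta)|=A\prod_{l}|e^{2i\vartheta}-\varrho_le^{2i\phi_l}|,\qquad |b_r|\le A\prod_l(1+\varrho_l),
\]
with $A>0$, $\varrho_l\ge0$ and at most four factors. Since
\[
|e^{2i\vartheta}-\varrho e^{2i\phi}|^2=(1-\varrho)^2+4\varrho\sin^2(\vartheta-\phi)\ge(1+\varrho)^2\sin^2(\vartheta-\phi),
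\]
we get $|F(\vartheta)|\ge|b_r|\prod_l|\sin(\vartheta-\phi_l)|$ for every $r$. A Gaussian of standard deviation $\sigma_\theta\le1$, reduced modulo $\pi$, has density at most $1/\sigma_\theta$. Also, $|\sin|^{-4/5}$ is integrable over a period. H\"older's inequality therefore gives
\[
\E|F(\vartheta)|^{-1/5}\le(c/\sigma_\theta)|b_r|^{-1/5}.
\]
Apply this to the variables in $T$ one after another. The coefficient of $e^{i\omega\cdot\theta_T}$ in $\partial_kC-y$ is $\pm4iC_{T,\omega}$, which proves \eqref{eq:neg}.

At most $(10m)^t$ pairs $(T,\omega)$ occur in $M_t$. By Markov's inequality and a union bound,
\[
\Pr\big(|\partial_kC-y|<\eta M_t\big)\le\eta^{1/5}(cm/\sigma_\theta)^t .
\]
Since $m\le(n+1)^\ell$, the second claim follows.
\end{proof}

It now suffices to show that, with probability at least $0.98$,
\begin{equation}\label{eq:goal}
M_t\ge p\,n^{-O(t)},
\end{equation}
for a deterministic $t=O(\kappa^{6\ell+2})$ in case (i) and $t=O(\kappa^2)$ in case (ii). The variance bound then follows by taking $y=\E\,\partial_kC$.

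\paragraph{Case (i).}
Norms of functions of $z$ refer to the uniform measure. For $0<\epsilon\le1/2$ and $\rho=1-\epsilon$, let $\mathsf N$ be the noise operator, $\mathsf N\zeta_x=\rho^{|x|}\zeta_x$. We use two standard forms of hypercontractivity \cite[Ch.~9]{od}. The first is $\|\mathsf NF\|_{1+\rho^{-2}}\le\|F\|_2$. The second is $\|X\|_\nu\le(\nu-1)^{\ell/2}\|X\|_2$, for $\nu\ge2$ and real $X$ of degree at most $\ell$.

\begin{lemma}[Damped Taylor Expansion]\label{lem:taylor}
Let $X$ be real of degree at most $\ell$, and let $K=\|X\|_2$. View $X$ as a multiplication operator and put $\widetilde X=\mathsf NX\mathsf N$. For every integer $r\ge1$,
\[
\Big\|e^{-iX}-\sum_{d<r}\frac{(-i\widetilde X)^d1}{d!}\Big\|_2\le c\,\epsilon^{1/4}(K+K^{3/2})+\frac{\big((2/\epsilon)^{\ell/2}K\big)^r}{r!}.
\]
\end{lemma}

\begin{proof}
The operator $\widetilde X$ is self-adjoint. Put $\nu=(1+\rho^2)/(1-\rho^2)\le2/\epsilon$, so that $1/\nu+2/(1+\rho^{-2})=1$. H\"older's inequality and hypercontractivity give $\|\widetilde X\|_{2\to2}\le\|X\|_\nu\le(2/\epsilon)^{\ell/2}K$. By the spectral theorem, the distance from the sum to $e^{-i\widetilde X}1$ is at most the last term of the claim.

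Let $U_\tau=e^{-i\tau X}$, regarded as a function of $z$. Differentiating $e^{i\tau\widetilde X}U_\tau$ in $\tau$ gives
\[
\|e^{-iX}-e^{-i\widetilde X}1\|_2\le\sup_{0\le\tau\le1}\|(X-\widetilde X)U_\tau\|_2 .
\]
Let $z'$ be a $\rho$-correlated copy of $z$, so that $\mathsf NF(z)=\E[F(z')\mid z]$. Put $D=X(z)-X(z')$ and $V=U_\tau(z)-U_\tau(z')$. Parseval's identity gives $\|D\|_2^2\le2\ell\epsilon K^2$. Since $|V|\le\min(2,|D|)$, we also have $\|V\|_4^4\le4\|D\|_2^2$.

Now $X-\widetilde X=(1-\mathsf N)X+\mathsf NX(1-\mathsf N)$. By Jensen's and H\"older's inequalities,
\begin{align*}
\|(1-\mathsf N)(XU_\tau)\|_2&\le\|D\|_2+\|X\|_4\|V\|_4,\\
\|\mathsf NX(1-\mathsf N)U_\tau\|_2&\le\|X\|_4\|V\|_4 .
\end{align*}
Together with $\|X\|_4\le3^{\ell/2}K$, these give the first term of the claim.
\end{proof}

Let $a\sim P_\sigma$, let $w$ be an independent uniform bitstring, and put $J=\Gamma(a)\cap\Gamma(w)$. Then
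\[
\Phi_a(z)-\Phi_a(z+w)=4\sum_{j\in J}\theta_js_j(z)=:X_J(z).
\]
Since $f_a$ is real, $\E_af_a^2=\E_J\varphi_J$ with $\varphi_J=\E_ze^{iX_J}$. Hence the part of $C$ with frequency $\pm4$ in $\theta_k$ is
\[
S=\Pr(k\in J)\,\E[\varphi_J\mid k\in J],\qquad\text{where}\quad \Pr(k\in J)=\frac{1-(1-2p)^{|g_k|}}4\ge\frac p2 .
\]

Expanding the operator power gives
\[
\widetilde X_J^{\,d}1=4^d\sum_{j_1,\dots,j_d\in J}\beta_{j_1\dots j_d}\prod_{l=1}^d\theta_{j_l}s_{j_l}.
\]
Here $\beta_{j_1\dots j_d}\in[0,1]$ is a power of $\rho$ determined by the Hamming weights of the partial sums of $g_{j_1},\dots,g_{j_d}$. In particular, it does not depend on $J$. Define the linear operator
\[
\mathcal DF=\sum_{d<r}\frac{(-1)^d}{d!}\sum_{j_1,\dots,j_d\in[m]}\beta_{j_1\dots j_d}\,\theta_{j_1}\cdots\theta_{j_d}\;\partial_{j_1}\cdots\partial_{j_d}F .
\]
For every $J$,
\[
\mathcal D\varphi_J=\E_z\Big[e^{iX_J}\sum_{d<r}\frac{(-i\widetilde X_J)^d1}{d!}\Big].
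\]
So $|\mathcal D\varphi_J-1|$ is at most the bound in Lemma~\ref{lem:taylor}. Because the generators are distinct, the relevant norm is $K=4(\sum_{j\in J}\theta_j^2)^{1/2}$.

We bound the moments of $K$ conditionally on $k\in J$. The bits of $a$ outside $g_k$ keep their law, and $np\le1/4$, so $\E[e^{|a|}\mid k\in J]\le e^{\ell+1}$. For fixed $a$ and $w$, each generator indexed by $J$ meets $a$, so $\E_\theta K^2\le16|a|\kappa^2$. Also, $K$ is a $4$-Lipschitz function of the underlying standard Gaussians. Gaussian concentration gives $(\E_\theta K^r)^{1/r}\le4\kappa\sqrt{|a|}+c\sqrt r$. Therefore
\[
\E[K^r\mid k\in J]\le(c\kappa\sqrt r)^r\qquad(r\ge1).
\]
Using $r!\ge(r/e)^r$, we obtain
\[
\E_{\theta,J}\big[\,|\mathcal D\varphi_J-1|\ \big|\ k\in J\big]\le c\,\epsilon^{1/4}\kappa^{3/2}+\big(c\,\kappa\,\epsilon^{-\ell/2}/\sqrt r\big)^r .
\]
Choose $\epsilon$ to be a small constant times $\kappa^{-6}$, and then $r$ to be a large constant times $\kappa^{6\ell+2}$, rounded up. The right side is then at most $1/200$. By Markov's inequality, $|\mathcal DS|\ge p/4$ with probability at least $0.99$ over $\theta$.

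With probability at least $0.99$ we also have $\sum_j|\theta_j|\le100m\kappa$. In that case the absolute values of the coefficients of $\mathcal D$ sum to at most $(100m)^re^{\kappa}$. Each derivative of $S$ of order less than $r$ is at most $20^rM_r$ in absolute value. To see this, expand $S$ in $\theta_k$ and the differentiated variables: there are at most $5^r$ terms, and differentiation multiplies each by at most $4^r$. Thus
\[
p/4\le(2000m)^re^\kappa M_r
\]
with probability at least $0.98$. This is \eqref{eq:goal} with $t=r$.

\paragraph{Case (ii).}
Let $T$ be nonempty, and let $\varepsilon$ be a value attained by $s_T=(s_j)_{j\in T}$. Then $\Pr_z(s_T=\varepsilon)\ge2^{-|T|}$. Put
\[
h_a(T,\varepsilon)=\E_z[e^{i\Phi_a}\mid s_T=\varepsilon].
\]
In $f_a^2=\E_{z,z'}e^{i\Phi_a(z)+i\Phi_a(z')}$, the frequency of $\theta_j$ equals $4\varepsilon_j$ exactly when $j\in\Gamma(a)$ and $s_j(z)=s_j(z')=\varepsilon_j$. Hence
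\begin{equation}\label{eq:coef}
|C_{T,4\varepsilon}|=\Pr_z(s_T=\varepsilon)^2\,\Big|\sum_{a:\,T\subseteq\Gamma(a)}P_\sigma(a)\,h_a(T,\varepsilon)^2\Big| .
\end{equation}
We will choose $T$ and $\varepsilon$ so that one mask dominates this sum. First sum out the mask bits on qubits that carry no gate. Masks then live on $n'\le n$ qubits, each of which has a single-qubit gate.

Fix $u\in g_k$. With probability at least $0.99$ we have $\sum_{j:u\in g_j}\theta_j^2\le100\kappa^2$. Fix such a $\theta$, and let $F=e^{i\Phi_{\{u\}}}=\sum_x\widehat F(x)\zeta_x$. Flipping a bit changes $F$ by no more than it changes $\Phi_{\{u\}}$. Summing the squared changes over the bits and using Parseval's identity gives
\[
\sum_x|x|\,|\widehat F(x)|^2\le4\sum_{j:\,u\in g_j}|g_j|\,\theta_j^2\le400\ell\kappa^2 .
\]
Since $\|F\|_2=1$, at least half of the Fourier mass lies on sets of size at most $W=\lceil800\ell\kappa^2\rceil$. So some $x$ with $|x|\le W$ satisfies
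\[
|\widehat F(x)|^2\ge\delta:=\tfrac12(n+1)^{-W}.
\]
Each $v\in x\setminus\{u\}$ shares a gate with $u$, so $\{u,v\}$ is a generator. Let $T_0\subseteq\Gamma(\{u\})$ index these pairs together with $\{u\}$ and $g_k$. Then $s_{T_0}$ determines $\zeta_x$. It follows that $|h_{\{u\}}(T_0,\varepsilon)|^2\ge\delta$ for some $\varepsilon$.

For each mask $a$ with $T_0\subseteq\Gamma(a)$, let $T_a$ consist of $T_0$ and the indices of the single-qubit gates on $a$. Put $\lambda=4np/(1-p)$, which is at most $n^{-1/4}$ for large $n$. Among these masks and the attainable values of $s_{T_a}$, choose $(a,\varepsilon)$ to maximize $\lambda^{|a|}|h_a(T_a,\varepsilon)|^2$. Call the maximum $\Lambda$. The mask $\{u\}$ is eligible, so
\[
\lambda^{|a|}\ge\Lambda\ge\lambda\delta .
\]
This gives $|a|=O(W)$ and $|T_a|=O(W)$.

Any mask $b$ in \eqref{eq:coef} for $T=T_a$ satisfies $b\supseteq a$ and $T_0\subseteq\Gamma(b)$. Since $T_b\supseteq T_a$, the value $h_b(T_a,\varepsilon)$ is an average of values $h_b(T_b,\varepsilon')$. By maximality, and because $P_\sigma(b)=(1-p)^{n'}(\lambda/(4n))^{|b|}$,
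\[
P_\sigma(b)\,|h_b(T_a,\varepsilon)|^2\le(1-p)^{n'}(4n)^{-|b|}\Lambda ,
\]
with equality for $b=a$. The proper supersets of $a$ therefore contribute at most $(1+1/(4n))^n-1<1/2$ times the modulus of the term of $a$. Since $(1-p)^{n'}\ge1/2$,
\[
|C_{T_a,4\varepsilon}|\ge\tfrac14\,4^{-|T_a|}(4n)^{-|a|}\lambda\delta\ge p\,n^{-O(W)} .
\]
This is \eqref{eq:goal} with $t=O(W)=O(\kappa^2)$. \qed

\subsection{Proof of Theorem 2 - Four-Body Interference}

We use two elementary bounds, here and in the next proof. By \eqref{eq:C} and $|\pi_a-f_a|\le2$,
\begin{equation}\label{eq:upper}
(\partial_kC)^2\le16\,\E_a(\partial_kf_a)^2 ,\qquad\text{where } |\partial_kf_a|\le2 .
\end{equation}
For $\beta,x\ge0$ and $x_0>0$,
\begin{equation}\label{eq:exp}
|e^{-\beta x}-e^{-\beta x_0}|\le|x/x_0-1| .
\end{equation}
For $x\le x_0$, this follows from convexity on $[0,x_0]$. For $x\ge x_0$, it follows from $\beta e^{-\beta x_0}\le1/x_0$.

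\paragraph{The zero.}
Let $Y$ be standard normal and $t>0$. Recall that $\operatorname{Ai}(x)=\frac1{2\pi}\int e^{i(\xi^3/3+x\xi)}\,d\xi$, along any horizontal line in the upper half-plane. Substituting $Y=(3t)^{-1/3}\xi-i/(6t)$ in the Gaussian integral gives
\[
\E e^{it(Y^3-3Y)}=\frac{\sqrt{2\pi}}{(3t)^{1/3}}\exp\Big(\frac1{108t^2}-\frac12\Big)\operatorname{Ai}\Big(\frac{1/(12t)-3t}{(3t)^{1/3}}\Big).
\]
The argument of $\operatorname{Ai}$ is positive for small $t$ and is below $-2.6$ at $t=3/2$. The function $\operatorname{Ai}$ vanishes at $-2.338\ldots$. So the expectation is zero at some $t_*\in(0,3/2)$.

\paragraph{The circuit.}
Choose a prime $q$ with $\sqrt n/2\le q\le\sqrt n$. For large $n$ we have $R\le q^{1/4}$. Identify $q^2$ qubits with the plane $\F_q^2$. The other qubits carry no gates, and we ignore their mask bits.

A \emph{line} will mean an affine line whose slope lies in $\{1,\dots,R\}$. Each point is on $R$ lines, and two lines share at most one point. The generators are the nonempty sets of at most four points on a common line. Thus
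\[
\Delta=1+R\sum_{l=1}^3\binom{q-1}l\le\frac{Rq^3}6 .
\]
Set $\mu_\theta=3t_*q^{-3/2}$. Then $\mu_\theta^2\Delta\le\frac32t_*^2R<4R$.

\begin{lemma}[One Line]\label{lem:line}
Let $V$ be a set of $q-1$ qubits, and let $V_0\subseteq V$ have size at most $2\sqrt q$. Let $\mathcal S$ be the family of nonempty subsets of $V$ of size at most three. Put $X_\theta=2\sum_{x\in\mathcal S}\theta_x\zeta_x$, with independent $\theta_x\sim\mathcal N(\mu_\theta,\sigma_\theta^2)$. Uniformly in $\sigma_\theta\ge0$,
\[
\E_{\theta,z_{V_0}}\big|\E_z[e^{iX_\theta}\mid z_{V_0}]\big|^2\le c\,q^{-1/2}.
\]
\end{lemma}

\begin{proof}
First let $\sigma_\theta=0$, and write $X_\mu$ for the phase. Only $O(q^{5/2})$ sets in $\mathcal S$ meet $V_0$ or have size less than three. Their total contribution to $X_\mu$ has $L^2$ norm $O(q^{-1/4})$.

Let $r=|V\setminus V_0|$ and $Y_r=r^{-1/2}\sum_{v\in V\setminus V_0}\zeta_v$. Expanding $Y_r^3$ shows that the remaining terms sum to
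\[
t_*(r/q)^{3/2}\big(Y_r^3-(3-2/r)Y_r\big).
\]
As $r/q=1-O(q^{-1/2})$, we get $\|X_\mu-t_*(Y_r^3-3Y_r)\|_2=O(q^{-1/4})$.

The third derivative of $y\mapsto e^{it_*(y^3-3y)}$ is $O(1+y^6)$. Replace the signs in $Y_r$ by standard Gaussians one at a time, as in Lindeberg's argument. The first two moments agree, and the intermediate sums have bounded sixth moments. Each replacement therefore changes the expectation by $O(r^{-3/2})$. By the choice of $t_*$,
\[
|\E e^{it_*(Y_r^3-3Y_r)}|=O(r^{-1/2}).
\]
Since $Y_r$ is independent of $z_{V_0}$, this proves the lemma for $\sigma_\theta=0$.

For general $\sigma_\theta$, let $z'$ agree with $z$ on $V_0$ and be independent of it elsewhere. Let $d$ count the sets $x\in\mathcal S$ with $\zeta_x(z)\ne\zeta_x(z')$. Averaging over $\theta$ shows that the quantity to be bounded equals
\[
\E_{z,z'}\big[e^{i(X_\mu(z)-X_\mu(z'))}e^{-8\sigma_\theta^2d}\big].
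\]
We have $|\mathcal S|-2d=\sum_{x\in\mathcal S}\zeta_x(z+z')$. The second moment of this sum counts the pairs of sets that agree outside $V_0$, so it is at most $|\mathcal S|(|V_0|+1)^3$. Hence $\E\,\big|2d/|\mathcal S|-1\big|=O(q^{-3/4})$.

By \eqref{eq:exp}, replacing $d$ by the constant $|\mathcal S|/2$ changes the expectation by $O(q^{-3/4})$. What remains is $e^{-4\sigma_\theta^2|\mathcal S|}$ times the value for $\sigma_\theta=0$.
\end{proof}

\paragraph{Typical masks.}
For $u\in a$, call a line through $u$ \emph{clean} if it contains no other point of $a$. Call $a$ \emph{good} if $|a|\le q^{1/4}$ and each $u\in a$ lies on at least $R/2$ clean lines.

Since $\sigma\ge\sqrt n$, we have $q^2p\le1$. With $l=\lfloor q^{1/4}\rfloor+1\ge R$, the first condition fails with probability at most $1/l!\le(eq^{-1/4})^R$. By a union bound over $u$ and over sets of lines through $u$, the second fails with probability at most $q^2p\,2^R(qp)^{R/2}\le2^Rq^{-R/2}$. Thus
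\begin{equation}\label{eq:bad}
P_\sigma(a\text{ is not good})\le(cq^{-1/4})^R .
\end{equation}

\paragraph{Factorization.}
Let $a$ be good. If $k\notin\Gamma(a)$, then $\partial_kf_a=0$. Otherwise, $\partial_kf_a=2i\,\E_z[s_ke^{i\Phi_a}]$.

Choose any $u\in a$, and let $\mathcal L$ be the set of clean lines through $u$. Call a point $v\ne u$ on a line of $\mathcal L$ \emph{free} if it lies neither in $g_k$ nor on a line through a point of $a\setminus\{u\}$. Call all other qubits \emph{frozen}. For $L\in\mathcal L$, the set $L\setminus\{u\}$ has at most $R|a|+4\le2\sqrt q$ frozen points.

Suppose that a generator indexed by $\Gamma(a)$ contains a free point $v\in L$. It also contains a point of $a$, and this point can only be $u$. So the generator is contained in $L$. Conversely, every generator contained in $L$ and containing $u$ is indexed by $\Gamma(a)$. Therefore
\[
\Phi_a=\zeta_u\sum_{L\in\mathcal L}X^L+(\text{a function of the frozen bits}),
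\]
where $X^L$ is the phase of Lemma~\ref{lem:line} on $V=L\setminus\{u\}$.

Condition on the frozen bits, which determine $s_k$. Jensen's inequality gives
\[
(\partial_kf_a)^2\le4\,\E_{\text{frozen}}\prod_{L\in\mathcal L}\big|\E_z[e^{iX^L}\mid\text{frozen}]\big|^2 .
\]
The sign $\zeta_u$ has been dropped because it only conjugates each factor. Different factors depend on disjoint sets of parameters and frozen bits. Lemma~\ref{lem:line} therefore gives $\E_\theta(\partial_kf_a)^2\le4(cq^{-1/2})^{R/2}$.

Combining this with \eqref{eq:upper} and \eqref{eq:bad}, we obtain
\[
\E_\theta(\partial_kC)^2\le(cq^{-1/4})^R\le n^{-R/10}
\]
for large $n$.

Finally, keep only the generators containing a fixed point $u$, and let $g_k=\{u\}$. Then $m=\Gmax=\Delta$, and $\Delta$ is unchanged. Every mask with $k\in\Gamma(a)$ contains $u$, and all generators appearing in the phases $X^L$ are retained. The same argument applies with this choice of $u$. \qed

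\subsection{Proof of Theorem 3 - Interference at the Global Scale}

Let $N=4^b$ be the largest power of four not exceeding $n$. On $\F_2^{2b}$, let $B(x,y)=(-1)^{x\cdot y}$ and $D=\{g:B(g)=-1\}$. Direct summation gives $\sum_gB(g)(-1)^{g\cdot z}=\sqrt N\,B(z)$, and hence
\begin{equation}\label{eq:D}
\widehat D(z):=\sum_{g\in D}(-1)^{g\cdot z}=\frac N2\,\mathbf 1(z=0)-\frac{\sqrt N}2\,B(z).
\end{equation}
Set $\mu_\theta=\pi/\sqrt N$. For $b\ge2$, it follows that $e^{i\mu_\theta\widehat D(z)}=-iB(z)$ for every $z$, including $z=0$.

\paragraph{One block.}
Let $F_\alpha$ be the expectation \eqref{eq:f} for the circuit with generator set $D$ and a mask $\alpha\ne0$. When every angle equals $\mu_\theta$, the phase is $\mu_\theta(\widehat D(z)-\widehat D(z+\alpha))$. Its complex exponential is $B(z)B(z+\alpha)=\pm\chi(z)$, where $\chi$ is a nontrivial character. Averaging over the Gaussian parameters gives
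\[
\E_\theta|F_\alpha|^2=\E_w\big[\chi(w)e^{-8\sigma_\theta^2d(w)}\big],
\]
where
\begin{align*}
d(w)&=|\{g\in D:\ g\cdot\alpha=g\cdot w=1\}|\\
&=\tfrac14\big(\widehat D(0)-\widehat D(\alpha)-\widehat D(w)+\widehat D(\alpha+w)\big).
\end{align*}
For $w\notin\{0,\alpha\}$, equation \eqref{eq:D} gives $|d(w)-N/8|\le\sqrt N/2$. Since $\E\chi=0$, we may subtract the constant $e^{-\sigma_\theta^2N}$ from the exponential. By \eqref{eq:exp},
\begin{equation}\label{eq:block}
\E_\theta|F_\alpha|^2\le\frac4{\sqrt N}+\frac2N\le\frac5{\sqrt N}\qquad\text{for every }\sigma_\theta\ge0 .
\end{equation}

\paragraph{The circuit.}
Let $L=(L_1,\dots,L_R):\F_2^n\to(\F_2^{2b})^R$ be a surjective linear map. Such maps exist because $2bR\le n$. Take the generators $L_l^{\top}g$ for $g\in D$ and $1\le l\le R$. They are distinct and nonzero, since $L^\top$ is injective and $0\notin D$. We have $\Gmax\le m\le RN/2$, which gives the stated bounds on $m$ and $\mu_\theta$.

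For uniform $z$, the vectors $L_lz$ are independent and uniform. So $f_a=\prod_lF_{L_la}$, and the factors have disjoint sets of parameters. Put $\eta(0)=1$, and $\eta(\alpha)=5/\sqrt N$ for $\alpha\ne0$. Differentiating in $\theta_k$ affects one factor, whose derivative is at most $2$ in absolute value. By \eqref{eq:upper} and \eqref{eq:block}, for every $k$, every target and every variance,
\[
\E_\theta(\partial_kC)^2\le U(L):=64\sum_{l_0=1}^R\ \sum_{a\ne0}P_\sigma(a)\prod_{l\ne l_0}\eta(L_la).
\]

It remains to choose $L$. If $L$ is uniform among all linear maps and $a\ne0$, the vectors $L_la$ are independent and uniform. Hence $\E_LU(L)\le64R(6/\sqrt N)^{R-1}$. A uniform $L$ is surjective with probability at least $\prod_{j\ge1}(1-2^{-j})>1/4$. Since $N>n/4$ and $R-1\ge R/2$, some surjective $L$ satisfies
\[
U(L)\le256R\,(12/\sqrt n)^{R-1}\le n^{-R/5}
\]
for large $n$. \qed

\subsection{Proof of Theorem 4 - Gates of Order Three}

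For a simple graph with $d$ edges, let $Q=\sum_{\{v,v'\}}\zeta_v\zeta_{v'}$ be the sum over its edges. We use the following consequence of \cite[Theorems 1.4 and 1.7]{bdmm}. If $d\to\infty$ and $Q/\sqrt d$ converges in law, then the limit is a sum of three independent variables:
\begin{itemize}
\item a centered Gaussian;
\item a centered Gaussian with random variance;
\item a series $\sum_l\lambda_l(Y_l^2-1)$, with independent standard normals $Y_l$ and real square-summable $\lambda_l$.
\end{itemize}

\begin{lemma}\label{lem:quad}
For each $\kappa$ there is $\mu_0>0$ such that $|\E e^{2i\mu Q}|\ge\frac12e^{-2\mu^2d}$ for every simple graph, whenever $|\mu|\le\mu_0$ and $\mu^2d\le\kappa^2$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\mu\to0$ and $2\mu\sqrt d\to t$. If $t=0$, then $\E e^{2i\mu Q}\to1$, a contradiction. So $d\to\infty$, and by tightness we may assume that $Q/\sqrt d$ converges in law.

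If one of the three components of the limit has variance $v$, its characteristic function at $t$ has modulus at least $e^{-t^2v/2}$. For the first two components, this follows from Jensen's inequality. For the third,
\[
\prod_l(1+4\lambda_l^2t^2)^{-1/4}\ge e^{-t^2\sum_l\lambda_l^2}=e^{-t^2v/2}.
\]
By Fatou's lemma, the three variances sum to at most $1$. Thus $\lim|\E e^{2i\mu Q}|\ge e^{-t^2/2}=\lim e^{-2\mu^2d}$, again a contradiction.
\end{proof}

Let $g_k=\{u\}$ and $d=|\Gamma(\{u\})|-1$. In the notation of \eqref{eq:coef}, put
\[
h=e^{-2i\theta_k}h_{\{u\}}(\{k\},1)=\E_z\exp\Big(2i\sum_{j\in\Gamma(\{u\})\setminus\{k\}}\theta_j\,\zeta_{g_j\setminus\{u\}}\Big).
\]
The sets $g_j\setminus\{u\}$ are distinct and have size one or two. Multiply every sign by a fresh uniform sign $\zeta_0$. This preserves their joint law and turns $\sum_j\zeta_{g_j\setminus\{u\}}$ into the edge sum $Q$ of a simple graph with $d$ edges.

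Since $|\mu_\theta|\le\kappa/\sqrt\Delta$, Lemma~\ref{lem:quad} applies once $\Delta$ is large. It gives
\[
|\E_\theta h|=e^{-2\sigma_\theta^2d}\,|\E e^{2i\mu_\theta Q}|\ge\tfrac12e^{-2\kappa^2}.
\]

The mask $\{u\}$ has probability at least $p/2$. The other masks containing $u$ have total probability at most $np^2$. By \eqref{eq:coef},
\[
\E_\theta M_1\ge\frac p4\Big(\frac12\E_\theta|h|^2-np\Big)\ge\frac p{64}\,e^{-4\kappa^2}.
\]
The last step holds for large $\Delta$, because $np\le n^{-1/3}$ and $n\ge\sqrt\Delta$.

The quantity $M_1$ does not depend on $\theta_k$. By \eqref{eq:neg} and Jensen's inequality,
\[
\E_{\theta_k}|\partial_kC-y|^2\ge\big(\E_{\theta_k}|\partial_kC-y|^{-1/5}\big)^{-10}\ge c\,\sigma_\theta^{10}M_1^2 .
\]
Take $y=\E\,\partial_kC$ and average over the other parameters. This gives
\[
\Var(\partial_kC)\ge c\,\sigma_\theta^{10}(\E_\theta M_1)^2\ge c\,e^{-8\kappa^2}p^2\sigma_\theta^{10},
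\]
as claimed. \qed

\end{document}
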